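\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\On}{\mathrm{On}}
\newcommand{\Off}{\mathrm{Off}}
\newcommand{\E}{\mathbb{E}}

\title{Learning-Augmented Prefetching and Caching on Parallel Disks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online prefetching and caching on $D$ parallel disks when every request comes with a prediction of the next arrival of the same page. The speeds of the disks differ by a factor of at most $W$, and the cost is the total time spent waiting for pages. For one disk, perfect predictions give the optimum through Belady's rule. For many disks this rule loses a factor of $D$, and even a lookahead of a constant number of cache loads leaves a competitive ratio of $\Omega(\sqrt D)$.

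\smallskip

Suppose that the predictions are perfect and that the online cache is $\xi$ times as large as the offline one, where $\xi\ge 1+\gamma$ for an arbitrary constant $\gamma>0$. We give a deterministic $O(1+\log(DW)/\xi)$-competitive algorithm, and a matching lower bound for randomized algorithms whenever $W\le 2^D$. For identical disks, the optimal ratio is thus $\Theta(\log D)$ with any constant fraction of extra memory, and it is constant exactly when $\xi=\Omega(\log D)$. Some extra memory is necessary: with equal caches we prove a lower bound of $\Omega(D^{1/3})$. If the predictions are imperfect, each request that arrives out of the predicted order adds at most two transfer times to our upper bound.

\smallskip

The main idea is to weight each page by the time its disk needs to load it together with all earlier pages of that disk. The algorithm applies Belady's order within each of the resulting weight classes, and it learns how much memory the optimum spends on each class instead of on each disk.
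\end{abstract}

\section{Introduction}

A cache that is fed by several storage devices has to decide which pages to evict, and also which pages to fetch early so that the devices work concurrently. The standard abstraction is the parallel disk model~\cite{VS94}. Each page is stored on one of $D$ disks, every disk can transfer one page per step, and a sequence of requests must be served from a cache of $k$ pages in as few steps as possible. For $D=1$ this is paging, and Belady's rule~\cite{Bel66} finds the optimum from the order in which the pages are next requested. For many disks, the natural rules that evict as Belady does and prefetch conservatively or aggressively~\cite{CFKL95} can lose a factor close to $D$~\cite{KK00}. The optimal and near-optimal algorithms of~\cite{KK00,KV01,HSV05} instead work backwards from the end of the entire request sequence.

Without any knowledge of the future, the competitive ratio is $\Omega(D)$ for $k\ge D$. Indeed, if the requests visit the disks in turn and ask each time for a random page out of very many, then an online algorithm waits for nearly every request, whereas the optimum waits once per $D$ requests. Online algorithms for the problem have therefore been studied with \emph{lookahead}. If the visible window contains $O(k)$ distinct pages, the ratio is still $\Omega(\sqrt D)$~\cite{BKVV00,SVV04}. Shah, Varman and Vitter~\cite{SVV04} showed that $\Theta(\sqrt D)$ is the right answer for a window of two cache loads and an online cache of twice the offline size; see also~\cite{HSVV08}. Their bounds become constant only when the algorithm sees all requests in a window of $\Omega(kD)$ distinct pages.

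\paragraph{Learning-augmented setting.}
In the model of Lykouris and Vassilvitskii~\cite{LV18}, each request carries a single number, the predicted time of the next request to the same page. Bansal, Coester, Kumar, Purohit and Vee~\cite{BCKPV22} asked how far this information goes beyond unweighted paging. For page weights in $[1,W]$ and perfect predictions, they obtained a deterministic ratio of $O(\log W)$ and a randomized ratio of $O(\log\log W)$, matching lower bounds of~\cite{JPS20,ACEPS20}.

In that work, fetching costs add up and the predictions guide only evictions. But a prediction of when a page will be needed also says when to fetch it, and transfers from different devices can overlap. In this work we ask whether next-arrival predictions suffice to exploit this overlap, that is, whether there is a Belady rule for parallel disks. These predictions are incomparable with lookahead. They reveal one future request per page, however distant, but they do not reveal how often the other pages recur before it.

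\subsection{Prediction model and error}\label{sec:model}

There are $n$ pages, each stored on one of $D\ge2$ disks. Disk $d$ transfers one page at a time and needs time $w_d\in[1,W]$ per page. A page is \emph{cached} once its transfer is complete. It is \emph{held}, and occupies a slot, from the start of its transfer. A held page can be discarded at any moment; if it is in transit, this cancels the transfer and the progress is lost. The cache starts empty.

The requests $\sigma_1,\dots,\sigma_T$ are served in order. A request can be served, in zero time, when its page is cached, and only then is the next request revealed. The \emph{cost} is the time at which $\sigma_T$ is served. For $W=1$ this is the parallel disk model, since a transfer during $(s,s+1]$ can be moved to the unique integer time in that interval.

We write $\OPT$ for the optimal offline cost with $k$ slots. The online algorithm has $K=\xi k$ slots. It is $c$-competitive if its expected cost is at most $c\cdot\OPT$ plus a constant that does not depend on the request sequence. Our upper bounds with perfect predictions need no such constant.

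With $\sigma_t$ the algorithm receives a prediction of the index of the next request to that page. At the start it also receives a prediction of the first request to each page. The \emph{key} of a page is its latest prediction, with ties broken by a fixed order on the pages. The key of $\sigma_t$ is updated after request $t$ has been served. Request $t$ is a \emph{surprise} if $\sigma_t$ does not have the smallest key, and the \emph{error} is
\[
\epsilon:=\sum_{t\text{ is a surprise}} w_{d(\sigma_t)},
\]
where $d(\sigma_t)$ is the disk of $\sigma_t$. This follows the error measure of~\cite{BCKPV22}, except that we compare predictions across all pages. Perfect predictions give $\epsilon=0$. If the initial predictions are unavailable, setting them to $\infty$ increases $\epsilon$ by at most $nW$.

\subsection{Our results}

We begin with perfect predictions.

\begin{theorem}\label{thm:upper}
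Fix a constant $\gamma>0$. For every $\xi\ge1+\gamma$, there is a deterministic $O(1+\log(DW)/\xi)$-competitive algorithm with perfect predictions.
\end{theorem}

The hidden constant is polynomial in $1/\gamma$. To our knowledge, no ratio smaller than a polynomial in $D$ was known with these predictions for any constant $\xi$, even for identical disks. The algorithm uses the predictions only through their order, and it does not need to know $k$.

\begin{theorem}\label{thm:lower}
For all $D\ge2$, $W\ge1$ and $\xi\ge1$, there are transfer times in $[1,W]$ and a cache size $k$ for which every randomized algorithm with at most $\xi k$ slots and perfect predictions has competitive ratio $\Omega(1+\min\{D,\log(DW)\}/\xi)$.
\end{theorem}

For $W\le2^D$ the two theorems determine the whole trade-off between memory and time in the range $\xi\ge1+\gamma$. In contrast to weighted paging, randomization does not help. The next result shows that the restriction on $\xi$ cannot be removed.

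\begin{theorem}\label{thm:equal}
Let $W=1$ and $\gamma\in[0,1]$. For every $D\ge2$ there is a cache size $k$ for which every randomized algorithm with at most $(1+\gamma)k$ slots and perfect predictions has competitive ratio $\Omega(\min\{D^{1/3},\gamma^{-1/2}\})$. In particular, the ratio is $\Omega(D^{1/3})$ for equal caches.
\end{theorem}

For equal caches and $W=1$, Belady's rule is $D$-competitive. We leave open the gap between $D^{1/3}$ and $D$ in this case.

\paragraph{Prediction errors and robustness.}
For arbitrary predictions, the upper bound on the cost of our algorithm grows by only $2\epsilon$. A standard combination with an algorithm that ignores the predictions gives the following.

\begin{theorem}\label{thm:robust}
Fix a constant $\gamma>0$. For every $\xi\ge1+\gamma$, there is a deterministic algorithm with competitive ratio $O(\min\{1+\log(DW)/\xi+\epsilon/\OPT,\;D\})$.
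\end{theorem}

With Theorem~\ref{thm:lower}, this shows that for every constant $\xi>1$ and perfect predictions the optimal ratio is $\Theta(\min\{D,\log(DW)\})$, for all $D\ge2$ and $W\ge 1$.

\paragraph{Implications for elapsed time.}
In integrated prefetching and caching~\cite{CFKL95,KK00}, serving a request takes a time $a>0$ during which the disks keep working, and the objective is the total elapsed time. The optimum for this objective is at least $\max\{aT,\OPT\}$. Our algorithms finish within $aT$ plus their cost if they stop their own clock during each service, since a transfer that completes early does no harm. Hence the upper bounds also hold for elapsed time, with the ratio increased by at most $1$.

\subsection{Overview of techniques}

We borrow from~\cite{BCKPV22} the division into a \emph{global strategy}, which partitions the cache, and a \emph{local strategy}, which manages each part. Here the parts belong to the disks, and the local strategy is aggressive prefetching~\cite{CFKL95} with a changing capacity. We show that all its waiting time is explained by disjoint windows of requests in which some disk needs more pages than its share. It therefore remains to choose the shares.

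\paragraph{Depths.}
Learning the offline share of each of the $D$ disks separately would be too slow. We instead say that the $i$-th page of disk $d$ in the predicted order has \emph{depth} $iw_d$, and we treat depth as the weight of the page. The weights thus change with the predictions. Only $O(\log(DW))$ depth classes matter. Within a class we give slots to the pages that are predicted first, whichever disks they lie on. The predictions then choose the disks, and the algorithm has to learn only one budget per class.

\paragraph{Update rule.}
A class \emph{fires} when the recent requests have exceeded its budget. Its budget then grows by a fixed amount, and all budgets decay at rates inversely proportional to their weights. The decay is a fractional form of the rule of Raghavan and Snir for weighted caching~\cite{RS94}.

To analyze this rule we need the offline algorithm to pay for enlarging its own classes in proportion to their weights. Parallelism seems to prevent this, as one step can load $D$ pages. The key observation is that accumulating pages up to depth $h$ on a disk takes time $h$, and the memory is occupied throughout. Consequently the weighted growth of the offline classes is only $O(k)$ per unit of time, regardless of $D$. A potential function then bounds the firings that the optimum could have avoided.

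\subsection{Other related work}

Learning-augmented unweighted paging was refined in~\cite{Roh20,Wei20}. Chawla and Christou~\cite{CC26} obtain a constant ratio for weighted caching with perfect per-request predictions and Poisson arrivals. For recent work on prefetching with predictions, see also~\cite{MMRS24}. Offline minimization of stall time is studied in~\cite{AGL00}. Parallel paging~\cite{ABD21} is a different problem, in which several request sequences compete for one cache.

\section{Partitions and the local strategy}\label{sec:local}

The \emph{current order} for request $t$ starts with $\sigma_t$ and lists the other pages by increasing key. The words ``first'' and ``last'' for pages refer to this order. For $u\le v$, let $\delta_d[u,v]$ be the number of distinct pages of disk $d$ among $\sigma_u,\dots,\sigma_v$. Let $\epsilon(u,v]$ be the part of the error due to requests $u+1,\dots,v$. Let $\On_t$ be the time at which the online algorithm serves request $t$, with $\On_0=0$.

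\subsection{Local strategy}

For each request $t$, the global strategy supplies nonnegative integers $x_1(t),\dots,x_D(t)$ such that
\begin{equation}\label{eq:partition}
\sum_d x_d(t)\le K\qquad\text{and}\qquad x_{d(\sigma_t)}(t)\ge1 .
\end{equation}
We say that a disk holds a page if the page belongs to it and is held. The local strategy handles request $t$ in three steps.
\begin{enumerate}[label=(L\arabic*),nosep]
\item If $\sigma_t$ is not held and its disk is busy, cancel that transfer.
\item Every disk $d$ discards its last held pages until it holds at most $x_d(t)$.
\item Wait until $\sigma_t$ is cached. Meanwhile, whenever a disk $d$ is idle and its first uncached page is among its first $x_d(t)$ pages, it starts to transfer that page. If it already holds $x_d(t)$ pages, it makes room by discarding the last of them.
\end{enumerate}
The capacity is respected by~\eqref{eq:partition}. Step (L3) only replaces a page by an earlier one. The page $\sigma_t$ is never discarded during its own request, and that request waits at most $w_{d(\sigma_t)}$.

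A busy disk always transfers its first uncached page. This holds when the transfer starts. It is preserved by discarding last held pages, and by changing the key of a served page, which is cached. It can fail only when a surprise is moved to the front of the order, and then (L1) restores it. In particular, (L1) acts only at a surprise, and only on the disk of that request.

\subsection{Waiting time and windows}

The following lemma holds for arbitrary predictions and any global strategy.

\begin{lemma}[Waiting time]\label{lem:wait}
Suppose that request $v$ is not a surprise and that $\On_v>\On_{v-1}$. Let $d=d(\sigma_v)$. Then one of the following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item $\On_v\le w_d\,\delta_d[1,v]+2\epsilon(0,v]$.
\item There are $u\in\{1,\dots,v-1\}$ and a prefix $P$ of the current order for request $u$ such that all pages of $P$ occur among $\sigma_u,\dots,\sigma_v$, the number $p$ of pages of disk $d$ in $P$ exceeds $x_d(u)$, and
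\[
\On_v-\On_u\le 2w_d\,(p-x_d(u))+2\epsilon(u,v].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta$ be the key of $\sigma_v$ when request $v$ arrives. During request $t\le v$, call a page \emph{due} if it is $\sigma_t$ or its key is at most $\theta$. The due pages form a prefix of the current order. As $v$ is not a surprise, only $\sigma_v$ is due during request $v$. Keys change only at requests, so every page that is due during request $t$ occurs among $\sigma_t,\dots,\sigma_v$.

Call request $t$ \emph{tight} if disk $d$ has more than $x_d(t)$ due pages and holds $x_d(t)$ of them when $t$ is served. Request $v$ is not tight, because $x_d(v)\ge1$. We claim that during a request $t$ that is not tight:
\begin{enumerate}[label=(\roman*),nosep]
\item steps (L2) and (L3) discard no due page of disk $d$;
\item while time passes and disk $d$ has an uncached due page, the disk is transferring a due page.
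\end{enumerate}
If (i) fails, then at the end of (L2), or after the replacement in (L3), the disk holds $x_d(t)$ pages that precede a discarded due page. If (ii) fails, the disk is idle, since a busy disk transfers its first uncached page. Its first $x_d(t)$ pages are then cached and precede an uncached due page. In both cases the disk has more than $x_d(t)$ due pages and holds $x_d(t)$ of them. Further replacements in (L3) preserve this, so $t$ is tight, a contradiction.

Let $u$ be the last tight request before $v$, or $u=0$ if there is none. The page $\sigma_v$ is uncached when request $v$ arrives. We show that it has been uncached since the service of $u$ (since the start, if $u=0$). Otherwise, consider the last time it left the cache, which is during a request in $(u,v)$. It has not been requested since, so its key was $\theta$ at that time, contradicting (i). Hence $\sigma_v$ is uncached and has key $\theta$ throughout.

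Let $Q$ be the transfer time that disk $d$ still needs for its uncached due pages. Between the services of $u$ and $v$ we have $Q>0$, so by (ii) $Q$ decreases at unit rate. By (i), $Q$ can increase only when an uncached page becomes due or (L1) cancels a transfer. A request that is not a surprise causes neither, as its key is at most the key $\theta$ of $\sigma_v$. A surprise on disk $d$ increases $Q$ by at most $2w_d$, and a surprise on another disk does not affect $Q$. Thus $\On_v-\On_u\le Q_u+2\epsilon(u,v]$, where $Q_u$ is the value at the service of $u$.

If $u=0$, then $Q_0$ counts the pages of disk $d$ with initial key at most $\theta$. So $Q_0\le w_d\delta_d[1,v]$, which gives (a). Otherwise let $P$ be the set of due pages during request $u$. Disk $d$ holds $x_d(u)$ of its $p>x_d(u)$ pages in $P$, and at most one of them is in transit. Therefore $Q_u\le w_d(p-x_d(u)+1)\le2w_d(p-x_d(u))$, which gives (b).
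\end{proof}

\section{Algorithm}\label{sec:alg}

We now describe the global strategy. Assume without loss of generality that $\gamma\le1$, and let $\alpha:=\gamma/20$.

\subsection{Depths and classes}

\begin{definition}[Position and depth]
A \emph{position} is a pair $(d,i)$ of a disk and a positive integer. Its \emph{depth} is $iw_d$. During a request it is \emph{occupied} by the $i$-th page of disk $d$ in the current order, if this page exists.
\end{definition}

A position $(d,i)$ is \emph{shallow} if $i\le\alpha K/D$ and \emph{deep} if $i>2K$. We group the other positions by rounding their depth down to a power of $1+\alpha$. Let the resulting nonempty \emph{classes} be $1,\dots,\ell$, and let $h_j$ be the rounded depth of class $j$, which we call its \emph{weight}. Thus
\begin{equation}\label{eq:class}
h_j\le iw_d<2h_j\qquad\text{for every position $(d,i)$ of class $j$.}
\end{equation}
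All these depths lie in $(\alpha K/D,\,2KW]$, so
\begin{equation}\label{eq:ell}
\ell=O\big(\gamma^{-1}\log(DW/\gamma)\big).
\end{equation}
For $u\le v$, let $n_j[u,v]$ be the number of positions $(d,i)$ of class $j$ with $i\le\delta_d[u,v]$. This number can only grow when the window is enlarged.

\subsection{Detailed description}

Let
\[
g:=\alpha K/\ell\qquad\text{and}\qquad Z:=(1-3\alpha)K .
\]
Each class $j$ has a real \emph{budget} $z_j\ge0$, initially $0$, and an index $f_j$, initially $1$. Request $t$ is handled as follows.

\paragraph{Update of the budgets.}
Consider the classes $j=1,\dots,\ell$ in turn. If $n_j[f_j,t]>z_j+g$, then class $j$ \emph{fires}, with \emph{window} $[f_j,t]$. In this case we set $f_j:=t$ and increase $z_j$ by $g$. Then, as long as $\sum_i z_i>Z$, we let all budgets \emph{decay} continuously at the rates
\[
z_i'=-z_i/h_i .
\]
This is only a computation and takes no time in the schedule. Let $z_j(t)$ be the budget after all firings for request $t$. Note that $z_j$ does not increase between two firings of class $j$.

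\paragraph{Choice of the partition.}
Mark all occupied shallow positions. In each class $j$, mark the $\lfloor z_j(t)+g\rfloor$ occupied positions whose pages come first in the current order, or all occupied positions if there are fewer. Finally, mark the position of $\sigma_t$. Let $x_d(t)$ be the number of marked positions of disk $d$, and run the local strategy.

Apart from the last mark, there are at most $\alpha K+Z+\ell g=(1-\alpha)K<K$ marks. Hence~\eqref{eq:partition} holds. The marks determine only how many slots a disk receives; the local strategy decides which pages fill them.

\section{Analysis}\label{sec:analysis}

We prove the following bound, which implies Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1]$ and $\xi=K/k\ge1+\gamma$. For arbitrary predictions, the cost of the algorithm is at most
\[
O\!\left(\frac1\gamma+\frac{\log(DW/\gamma)}{\gamma^4\,\xi}\right)\OPT+2\epsilon .
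\]
\end{theorem}

\subsection{Offline occupancy}

Fix an optimal offline schedule, and let $\Off_t$ be the time at which it serves request $t$, with $\Off_0=0$. Let $b_d$ be the number of pages of disk $d$ in its cache, plus the completed fraction of the transfer in progress on that disk. Then $\sum_d b_d\le k$. Each $b_d$ starts at $0$, grows continuously at rate at most $1/w_d$, and jumps only downwards. We write $b_d(u)$ for its value when request $u$ is served. The part of a page that is missing at that moment has to be transferred before the page is used, so
\begin{equation}\label{eq:window}
\Off_v-\Off_u\ \ge\ w_d\,\big(\delta_d[u,v]-b_d(u)\big)\qquad\text{for all $d$ and $1\le u\le v$.}
\end{equation}

Let $\varphi(r)$ be $0$ for $r\le1-2\alpha$, be $1$ for $r\ge1-\alpha$, and be linear in between. The \emph{offline occupancy} of class $j$ is
\[
y_j:=\sum_{(d,i)\text{ in class }j}\varphi(b_d/i),
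\]
and $y_j(u)$ is its value when request $u$ is served. Let $Y:=k/(1-2\alpha)$. Let $M$ be the sum over $j$ of $h_j$ times the total upward variation of $y_j$.

\begin{lemma}[Occupancy]\label{lem:occ}
The following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $\sum_j y_j\le Y$ at all times.
\item If $\Off_v-\Off_u<\alpha h_j$, then $y_j(u)\ge n_j[u,v]$.
\item $M\le Y\cdot\OPT/\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $(d,i)$ \emph{active} if $i\le b_d/(1-2\alpha)$. At most $Y$ positions are active, and only these contribute to the $y_j$. This proves (a).

For (b), let $(d,i)$ be a position of class $j$ with $i\le\delta_d[u,v]$. By~\eqref{eq:window} and~\eqref{eq:class}, we have $b_d(u)>i-\alpha h_j/w_d\ge(1-\alpha)i$. So this position contributes $1$ to $y_j(u)$.

For (c), the term $h_j\varphi(b_d/i)$ grows only while $(d,i)$ is active, and then at rate at most
\[
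h_j\cdot\frac1\alpha\cdot\frac1{iw_d}\le\frac1\alpha .
\]
Summing over the active positions and integrating over the offline schedule gives the bound.
\end{proof}

\subsection{The potential and the firings}

\begin{definition}[Useful firing]
A firing of class $j$ with window $[f,t]$ is \emph{useful} if $y_j(u)>z_j+g$ for some $u\in[f,t]$, where $z_j$ is the budget just before the firing.
\end{definition}

A firing of class $j$ has weight $h_j$. Let $U$ be the total weight of the useful firings, and let $F$ be the total weight of the others.

\begin{lemma}\label{lem:F}
$F\le\ell\cdot\OPT/\alpha$.
\end{lemma}

\begin{proof}
A firing that is not useful satisfies $y_j(f)\le z_j+g<n_j[f,t]$. By Lemma~\ref{lem:occ}(b), $\Off_t-\Off_f\ge\alpha h_j$. The windows of one class overlap only in their endpoints, so each class contributes at most $\OPT/\alpha$.
\end{proof}

\begin{lemma}\label{lem:U}
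$U=O\big(\ell/(\gamma^3\xi)\big)\cdot\OPT$.
\end{lemma}

\begin{proof}
For each $t$, we first advance the offline schedule to the service of request $t$ and then perform the budget update for $t$. Consider the potential
\[
\Phi:=\sum_j h_j\,(y_j-z_j)_+ ,
\]
which is nonnegative and starts at $0$. It changes in three ways.

\emph{Offline moves.} These increase $\Phi$ by at most $M$ in total.

\emph{Increments.} Raising a budget never increases $\Phi$. Consider a useful firing of class $j$ with window $[f,t]$, and let $\Delta$ be the downward variation of $y_j$ between the services of $f$ and $t$. Then $y_j(t)-z_j>g-\Delta$, so the increment lowers $\Phi$ by at least $h_j(g-\Delta)$. Since $y_j$ starts at $0$ and stays nonnegative, its total downward variation is at most its total upward variation. Hence the terms $h_j\Delta$ sum to at most $M$, and the increments lower $\Phi$ by at least $gU-M$.

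\emph{Decay.} During a decay, $\Psi:=\sum_j h_jz_j$ falls at rate $\sum_j z_j\ge Z$. Meanwhile $\Phi$ rises at rate at most $\sum_{j:\,z_j\le y_j}z_j\le Y$, by Lemma~\ref{lem:occ}(a). The quantity $\Psi$ starts at $0$, stays nonnegative, and gains $g(U+F)$ from all increments together. So the decays increase $\Phi$ by at most $(Y/Z)\,g(U+F)$.

Adding the three contributions gives
\begin{equation}\label{eq:pot}
\Big(1-\frac YZ\Big)U\ \le\ \frac{2M}{g}+\frac YZ\,F .
\end{equation}
We have $Z/Y=\xi(1-2\alpha)(1-3\alpha)\ge\xi(1-\gamma/4)\ge1+\gamma/2$. Thus $1-Y/Z\ge\gamma/3$ and $Y/Z\le4/(3\xi)$. By Lemma~\ref{lem:occ}(c), $M/g\le Y\ell\cdot\OPT/(\alpha^2K)=O(\ell/(\gamma^2\xi))\cdot\OPT$. Substituting these bounds and Lemma~\ref{lem:F} into~\eqref{eq:pot} proves the lemma.
\end{proof}

\subsection{Putting it all together}

Let $U(u,v]$ be the weight of the useful firings at requests $u+1,\dots,v$.

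\begin{lemma}\label{lem:chain}
For every $v\ge1$ there is $u\in\{0,\dots,v-1\}$ such that
\[
\On_v-\On_u\ \le\ \frac4\alpha\,(\Off_v-\Off_u)+4U(u,v]+2\epsilon(u,v].
\]
\end{lemma}

\begin{proof}
If request $v$ is a surprise or does not wait, take $u=v-1$. Otherwise we apply Lemma~\ref{lem:wait}. In case (a), take $u=0$. The offline cache starts empty, so $w_d\delta_d[1,v]\le\Off_v$.

In case (b), let $u$, $P$ and $p$ be as in that lemma. At least $p-x_d(u)\ge1$ of the positions $(d,1),\dots,(d,p)$ are unmarked at request $u$. Let $(d,i)$ be the one with the largest index. Then $i\ge p-x_d(u)$, and therefore
\begin{equation}\label{eq:depth}
\On_v-\On_u\le2iw_d+2\epsilon(u,v].
\end{equation}
This position is occupied and unmarked, so it is not shallow. If it is deep, then $\delta_d[u,v]\ge i>2k$. In that case~\eqref{eq:window} gives $\Off_v-\Off_u\ge iw_d/2$, and we are done.

Suppose now that $(d,i)$ lies in class $j$, so that $2iw_d<4h_j$. If $\Off_v-\Off_u\ge\alpha h_j$, we are done by~\eqref{eq:depth}. Otherwise it suffices to find a useful firing of class $j$ in $(u,v]$.

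Since $(d,i)$ is unmarked, $\lfloor z_j(u)+g\rfloor$ positions of class $j$ are occupied by earlier pages, and these pages also belong to $P$. Every position $(d',i')$ occupied by a page of $P$ satisfies $i'\le\delta_{d'}[u,v]$, because $P$ is a prefix and all its pages are requested in $[u,v]$. Together with Lemma~\ref{lem:occ}(b), this yields
\begin{equation}\label{eq:overflow}
y_j(u)\ \ge\ n_j[u,v]\ >\ z_j(u)+g .
\end{equation}
Until class $j$ fires again after request $u$, we have $f_j\le u$ and $z_j\le z_j(u)$. So by~\eqref{eq:overflow} it fires at request $v$ at the latest. The window of the first such firing contains $u$, and~\eqref{eq:overflow} shows that this firing is useful.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:chain} to $v=T$, then to the resulting index $u$, and so on until $0$ is reached. The intervals $(u,v]$ are disjoint, so $\On_T\le(4/\alpha)\OPT+4U+2\epsilon$. The theorem follows from Lemma~\ref{lem:U} and~\eqref{eq:ell}.
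\end{proof}

Theorem~\ref{thm:robust} is derived in Appendix~\ref{app:robust}.

\section{Lower bounds}\label{sec:lower}

Both proofs use a random sequence over a fixed set of pages that can be made arbitrarily long. By averaging, it suffices to compare the expected cost of a deterministic algorithm with the expected offline cost. A lower bound of $\Omega(1)$ always holds: cycle through $2K$ pages of one disk. We may therefore assume that the claimed bounds exceed any fixed constant.

\subsection{Orders and times}

Let $\pi_t$ list the pages that are requested after request $t$, in the true order of their next requests. The next lemma lets us ignore the exact times.

\begin{lemma}[Padding]\label{lem:pad}
Sequences of length at most $T$ can be padded with immediate repetitions of requests so that the perfect predictions given up to the original request $t$ are determined by $\sigma_1,\dots,\sigma_t$ and $\pi_t$. The padding does not change $\OPT$.
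\end{lemma}

\begin{proof}
We label the requests with integers. The first requests to the pages get labels $2^T,2\cdot2^T,\dots$ in the order $\pi_0$. At request $t$, the next request to $\sigma_t$, if there is one, gets the average of the labels of its two neighbours in $\pi_t$. If it has no left neighbour, we use the label of request $t$ in that role. If it has no right neighbour, we add $2^T$ to the label on the left.

After request $t$, all labels are distinct multiples of $2^{T-t}$, and they increase along the sequence. Shift them so that the first is $1$, put each request at the index given by its label, and fill each gap with copies of the preceding request. The predictions up to request $t$ then depend only on $\pi_0,\dots,\pi_t$. These orders are determined by $\sigma_1,\dots,\sigma_t$ and $\pi_t$. A repetition can be served together with its original at no cost.
\end{proof}

\subsection{The logarithmic bound}

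We prove Theorem~\ref{thm:lower}. The sequence consists of nested prefixes, as in the lower bounds for weighted paging in~\cite{JPS20,ACEPS20}. The difference is that the offline algorithm can load several prefixes' worth of pages concurrently.

\paragraph{Construction.}
We use $L$ \emph{pools} of $B$ pages each, stored on disjoint sets of disks. Pool $j$ is spread evenly over identical disks and takes time $2^j$ to load. There are two ways to arrange this.
\begin{itemize}[nosep]
\item Take $L=\lfloor\log_2D\rfloor$ and $B=2^L$, and spread pool $j$ over $2^{L-j}$ disks with transfer time $1$.
\item Take $L=\min\{D,\lfloor\log_2W\rfloor\}$ and $B=1$, and put pool $j$ on one disk with transfer time $2^j$.
\end{itemize}
The better of the two has $L=\Omega(\min\{D,\log(DW)\})$. Let $m:=\lfloor L/(2\xi)\rfloor-1$, which we may assume is positive, and let $k:=(m+1)B$. Then $K\le LB/2$.

The sequence consists of rounds. Round $t$ requests the pools $1,\dots,J_t$ in a fixed order. The levels $J_t\in\{1,\dots,L\}$ are independent, with $\Pr[J_t\ge j]=2^{1-j}$. At the end we append one round that requests all pools; it adds only a constant to the offline cost.

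\paragraph{Online cost.}
Before every round, the order of next requests is pool $1$, pool $2$, and so on. By Lemma~\ref{lem:pad}, the state of the algorithm at the end of round $t-1$ is thus independent of $J_t$. Let $\mu_j$ be the fraction of pool $j$ that it has transferred and still holds at that moment. Then $\sum_j\mu_j\le K/B\le L/2$. If $J_t=j$, which has probability at least $2^{-j}$, the round takes time at least $(1-\mu_j)2^j$. So its expected duration is at least $\sum_j(1-\mu_j)\ge L/2$.

\paragraph{Offline cost.}
The offline algorithm pauses for time $c:=16L/m$ before every round. For $j\le J_t$, the \emph{job} $(t,j)$ has as its \emph{span} the rounds $r$ with $0\le t-r<2^j/c$. The pauses before these rounds suffice to load pool $j$. To accommodate spans that begin before round $1$, we prepend a constant number of empty rounds.

Let $I_{t,i}$ indicate that some random round $t'\ne t$ with $|t'-t|<2^i/c$ has $J_{t'}\ge i$. Let $X_t:=\sum_{i=1}^L I_{t,i}$, which is independent of $J_t$. We \emph{accept} the job $(t,j)$ if $J_t-j+X_t<m$. During the span of an accepted job, its pool is loaded and kept. The pool of a rejected job is loaded on demand into $B$ spare slots, in time at most $2^j$.

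This schedule fits in the cache. Among the accepted jobs whose span contains a given round, let $(t,j)$ have the lowest level. If $(t',i)$ is another of them with $i>j$, then $|t'-t|<2^i/c$. So either $i\le J_t$ or $I_{t,i}=1$. Hence at most $1+(J_t-j)+X_t\le m$ pools are kept.

It remains to bound the cost of the rejected jobs. Fix $i\le i'$, and call a round \emph{near} if it is one of those on which $I_{t,i}$ depends. The probability that a near round has level at least $i'$ is at most $2(2^i/c)2^{1-i'}=(4/c)2^{i-i'}$. All other rounds are independent of $I_{t,i}$. Therefore
\[
\E I_{t,i}\le\frac4c\qquad\text{and}\qquad \mathrm{Cov}(I_{t,i},I_{t,i'})\le\frac4c\,2^{i-i'} .
\]
It follows that $\E X_t\le m/4$ and $\mathrm{Var}\,X_t\le12L/c=3m/4$. By Chebyshev's inequality, $\Pr[X_t\ge m/2]\le12/m$.

A rejected job of round $t$ has $j\le\min\{J_t,\,J_t+X_t-m\}$. So the rejected jobs of this round cost at most $2^{J_t+1}\min\{1,2^{X_t-m}\}$. Since $\E\,2^{J_t}\le2L$, the expectation is at most
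\[
4L\Big(\frac{12}m+2^{-m/2}\Big)\le\frac{56L}m .
\]
The expected offline cost per round is thus at most $72L/m$. The competitive ratio is at least $m/144=\Omega(L/\xi)$, which proves Theorem~\ref{thm:lower}.

\subsection{The polynomial bound for nearly equal caches}

We prove Theorem~\ref{thm:equal}. The idea is that evicting many pages of one disk is cheap if they will be reloaded together with the pages of other disks, and expensive otherwise. The predictions do not tell the two cases apart in time.

\paragraph{Construction.}
Let $s:=\lfloor\min\{D^{1/3},(8\gamma)^{-1/2}\}\rfloor$, which we may assume is at least $2$, and let $q:=s^2$. There are \emph{rows} $R_0,\dots,R_q$ and \emph{columns} $C_1,\dots,C_q$, which are disjoint sets of $s^3$ pages each. A row has one page on each of the disks $1,\dots,s^3$, and column $C_r$ lies on disk $r$. A row or column is always requested as a block, in a fixed order. Let $k:=(q+1)s^3$, so that $K\le k+s^3/4$. The set
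\[
H_r:=R_0\cup\dots\cup R_r\cup C_{r+1}\cup\dots\cup C_q
\]
has exactly $k$ pages for each $r=0,\dots,q$.

The sequence consists of independent epochs. An epoch has stages $r=1,\dots,q$. Stage $r$ makes $s^2+2$ passes over $H_r$ in a fixed order. Then, independently with probability $1/s$, it \emph{recalls} its column by requesting $R_{r+1},\dots,R_q,C_r$. After stage $q$, the columns that were not recalled are requested in decreasing order of index. The epoch ends with a closing pass over all columns and then all rows.

\paragraph{Online cost.}
Consider stage $r$, and let $e_i$ be the moment at which the last request of pass $i$ is served. At $e_{s^2+1}$ the order of next requests is as follows: the pages of $H_r$, then $R_{r+1},\dots,R_q,C_r$, then the earlier columns that were not recalled in decreasing order, and finally the recalled ones in the order of the closing pass. This order is the same whatever happens in stage $r$ or later. By Lemma~\ref{lem:pad}, the behaviour of the algorithm until $e_{s^2+1}$ is independent of the recall in stage $r$.

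Suppose first that at each of $e_1,\dots,e_{s^2}$ the algorithm holds more than $s^3/4$ pages of $C_r$. Then at each of these moments some page of $H_r$ is not held, and the following pass takes time at least $1$. So the stage takes time at least $s^2$.

Otherwise, at one of these moments it holds at most $s^3/4$ pages of $C_r$. Either time $s^3/4\ge s^2/2$ elapses from then until $e_{s^2+1}$, or at $e_{s^2+1}$ it still needs time at least $s^3/2$ to complete $C_r$. In the latter case it has to spend this time within the stage with probability $1/s$.

In all cases the expected duration of the stage is at least $s^2/2$. Thus an epoch costs at least $s^4/2$ in expectation.

\paragraph{Offline cost.}
The offline algorithm loads $H_0$ at the start of an epoch, in time at most $s^3+1$, and it ends stage $r$ with $H_r$ in its cache. In a stage without a recall, it replaces $C_r$ by $R_r$ in time $1$. In a stage with a recall, it keeps $C_r$ and uses the slots of $R_0$ for the rows $R_0,R_r,R_{r+1},\dots,R_q$ in turn. This costs at most $2$ per pass and $q$ for the recall. It then discards $C_r$ and restores $H_r$ in time at most $2$. The expected cost of a stage is therefore at most $1+(3s^2+6)/s=O(s)$.

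After stage $q$ it loads all columns in parallel in time $s^3$, and it serves the rows of the closing pass in time $q+1$. An epoch thus costs $O(s^3)$ in expectation. The competitive ratio is $\Omega(s)$, which proves Theorem~\ref{thm:equal}.

{\small
\begin{thebibliography}{99}
\bibitem{ABD21} K.~Agrawal, M.~A. Bender, R.~Das, W.~Kuszmaul, E.~Peserico, and M.~Scquizzato. Tight bounds for parallel paging and green paging. In \emph{SODA}, 2021.
\bibitem{AGL00} S.~Albers, N.~Garg, and S.~Leonardi. Minimizing stall time in single and parallel disk systems. \emph{J. ACM}, 2000.
\bibitem{ACEPS20} A.~Antoniadis, C.~Coester, M.~Eli\'a\v{s}, A.~Polak, and B.~Simon. Online metric algorithms with untrusted predictions. In \emph{ICML}, 2020.
\bibitem{BCKPV22} N.~Bansal, C.~Coester, R.~Kumar, M.~Purohit, and E.~Vee. Learning-augmented weighted paging. In \emph{SODA}, 2022. arXiv:2011.09076.
\bibitem{BKVV00} R.~Barve, M.~Kallahalla, P.~J. Varman, and J.~S. Vitter. Competitive parallel disk prefetching and buffer management. \emph{J. Algorithms}, 2000.
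\bibitem{Bel66} L.~A. Belady. A study of replacement algorithms for a virtual-storage computer. \emph{IBM Systems Journal}, 1966.
\bibitem{CFKL95} P.~Cao, E.~W. Felten, A.~R. Karlin, and K.~Li. A study of integrated prefetching and caching strategies. In \emph{SIGMETRICS}, 1995.
\bibitem{CC26} S.~Chawla and D.~Christou. Stochastic weighted caching with per-request predictions. arXiv:2610.16045, 2026.
\bibitem{FRR94} A.~Fiat, Y.~Rabani, and Y.~Ravid. Competitive $k$-server algorithms. \emph{J. Comput. Syst. Sci.}, 1994.
\bibitem{HSVV08} W.-K. Hon, R.~Shah, P.~J. Varman, and J.~S. Vitter. Tight competitive ratios for parallel disk prefetching and caching. In \emph{SPAA}, 2008.
\bibitem{HSV05} D.~A. Hutchinson, P.~Sanders, and J.~S. Vitter. Duality between prefetching and queued writing with parallel disks. \emph{SIAM J. Comput.}, 2005.
\bibitem{JPS20} Z.~Jiang, D.~Panigrahi, and K.~Sun. Online algorithms for weighted paging with predictions. In \emph{ICALP}, 2020.
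\bibitem{KV01} M.~Kallahalla and P.~J. Varman. Optimal prefetching and caching for parallel I/O systems. In \emph{SPAA}, 2001.
\bibitem{KK00} T.~Kimbrel and A.~R. Karlin. Near-optimal parallel prefetching and caching. \emph{SIAM J. Comput.}, 2000.
\bibitem{LV18} T.~Lykouris and S.~Vassilvitskii. Competitive caching with machine learned advice. In \emph{ICML}, 2018.
\bibitem{MMRS24} M.~Mari, A.~Mukherjee, R.~Ren, and P.~Sankowski. From paging to prefetching with predictions. arXiv:2401.05834.
\bibitem{RS94} P.~Raghavan and M.~Snir. Memory versus randomization in on-line algorithms. \emph{IBM J. Res. Dev.}, 1994.
\bibitem{Roh20} D.~Rohatgi. Near-optimal bounds for online caching with machine learned advice. In \emph{SODA}, 2020.
\bibitem{SVV04} R.~Shah, P.~J. Varman, and J.~S. Vitter. Online algorithms for prefetching and caching on parallel disks. In \emph{SPAA}, 2004.
\bibitem{VS94} J.~S. Vitter and E.~A.~M. Shriver. Algorithms for parallel memory I: Two-level memories. \emph{Algorithmica}, 1994.
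\bibitem{Wei20} A.~Wei. Better and simpler learning-augmented online caching. In \emph{APPROX}, 2020.
\bibitem{You02} N.~E. Young. On-line file caching. \emph{Algorithmica}, 2002.
\end{thebibliography}
}

\appendix

\section{Robustness}\label{app:robust}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Young~\cite{You02} gives a deterministic online algorithm for weighted paging with the following guarantee. With $K$ slots, its total fetching cost is at most $K/(K-k+1)$ times that of any schedule with $k$ slots, when both start empty. We run it with weight $w_d$ for the pages of disk $d$, performing one transfer at a time. The transfers of the optimal parallel schedule have total length at most $D\cdot\OPT$. So this algorithm has cost at most $(1+1/\gamma)D\cdot\OPT$.

We combine it with the algorithm of Section~\ref{sec:alg} by doubling, as in~\cite{FRR94}. Phases $i=0,1,2,\dots$ alternate between the two algorithms. In phase $i$ we empty the cache and replay the schedule of the chosen algorithm from its beginning for time $2^i$. Whenever the replay serves a request that is still outstanding, we serve it too. This is an online algorithm, because the replay needs a request only after it has served all earlier ones.

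Let $A\ge1$ be the smaller of the two costs. The process ends at the latest in the first phase of the better algorithm with $2^i\ge A$, and for this phase $2^i<4A$. The total cost is therefore less than $8A$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\end{document}
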